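# Scenario tree reduction within a polynomial of the best possible size

Claude

*Autonomous unpublished manuscript*

**Abstract** The error of a reduced scenario tree is measured by the largest change it causes in the optimal value of a multistage stochastic program with deterministic constraints and a 1-Lipschitz objective. Suppose that a finite $T$-stage tree of diameter $D$ can be approximated with error $\varepsilon\le D$ by some tree with $K$ scenarios. A randomized algorithm is given that deletes scenarios and reweights the remaining ones, in expected time polynomial in the input size and $D/\varepsilon$. For fixed $T$ it attains error $3\varepsilon$ with $K^2(D/\varepsilon)^3$ scenarios, up to logarithmic factors. For arbitrary $T$ it attains error $O(\varepsilon\log\log T)$ with $(2KD/\varepsilon)^{O(1)}$ scenarios. It is also shown that, if every program separately has an $\varepsilon$-optimal policy with $K$ decision paths, then one tree with about $K^2(D/\varepsilon)^2$ scenarios has error $2\varepsilon$, for any $T$. Three-stage examples of growing dimension show that closeness in the nested distance or in the filtration distance can require superpolynomially more scenarios.

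**Keywords** Stochastic programming · Scenario reduction · Scenario tree · Multistage · Causal transport

## 1 Introduction

Multistage stochastic programs are usually solved on scenario trees. A large tree is often replaced by a smaller one, with the aim of changing optimal values and solutions as little as possible. For two stages this task is well understood. Dupačová et al. (2003) based it on mass transportation distances, and for Lipschitz objectives the Kantorovich distance is exactly the largest possible change of the optimal value. The resulting problem is of $k$-median type and admits constant-factor approximation algorithms (Rujeerapaiboon et al. 2022).

With more stages the flow of information matters. Heitsch and Römisch (2009) merge nodes while controlling the sum of an $L_r$-distance and a filtration distance, following the stability theorem of Heitsch et al. (2006). Later methods use the nested distance (Pflug 2009; Pflug and Pichler 2012). We refer to Kovacevic and Pichler (2015), Mimouni et al. (2024) and Hou and Toh (2026) for algorithms, and to Pflug and Pichler (2026) for a priori bounds. Other methods adapt the tree to one given program (Bruneel et al. 2026). For three or more stages we know of no published method whose output is guaranteed to compare well with the smallest adequate tree. Moreover, both distances only bound the change of optimal values from above, and we shall see that they can demand far too many scenarios.

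In this paper we work with the change of optimal values itself, maximized over all programs with deterministic constraints and a 1-Lipschitz objective. Let $\kappa(\varepsilon)$ be the least number of scenarios of a tree with error at most $\varepsilon$, and let $D\ge\varepsilon$ be the diameter of the given tree. We prove three results.

1. *A tree can be reduced if and only if every program on it has a simple near-optimal policy.* If each program has an $\varepsilon$-optimal policy with $K$ distinct decision paths, then $\kappa(2\varepsilon)$ is at most of order $K^2(D/\varepsilon)^2\ln^2(eD/\varepsilon)$. Conversely, $\kappa(\varepsilon)$ decision paths always suffice for accuracy $2\varepsilon$. Thus, in the worst case over programs, tailoring the tree to the program gains at most a polynomial, whatever the horizon (Theorem 1).
2. *A small tree can be found in polynomial time.* For fixed $T$, error $3\varepsilon$ is attained with $\kappa(\varepsilon)^2(D/\varepsilon)^3$ scenarios up to logarithmic factors. For arbitrary $T$, error $O(\varepsilon\log\log T)$ is attained with $(2\kappa(\varepsilon)D/\varepsilon)^{O(1)}$ scenarios (Theorem 2). The exponent in the second bound is absolute, but very large.
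3. *Neither distance can certify such a reduction.* For every fixed $\varepsilon>0$ there are three-stage trees, of growing dimension and diameter at most 2, with $\kappa(\varepsilon)\le K$, for which any tree within nested or filtration distance less than $1/16$ has $\exp(K^{\Omega(\varepsilon)})$ scenarios (Theorem 3).

The main tool is a linear program. It looks for a cheap nonanticipative transport of the given tree *onto itself* that passes little information. This transport is used twice. Rounded, it selects and reweights the scenarios. Unrounded, it rebuilds the original tree from the reduced one.

Several ingredients are known. The description of the error by causal transport (Lassalle 2018; Backhoff-Veraguas et al. 2020) is a dynamic form of the randomization criterion of Blackwell (1953) and Le Cam (1964); see also Greenshtein (1996). The capacity constraint of our linear program is that of the $k$-median relaxation (Lin and Vitter 1992). The averaging step is a soft covering argument in the spirit of Wyner (1975). The rounding uses the exponential clocks of Li and El Gamal (2018), with the rank estimate of Li and Anantharam (2021).

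In Sect. 2 we define the error and characterize it. In Sect. 3 we bound the minimal number of scenarios. The algorithm is presented in Sect. 4, and Sect. 5 compares it with the two distances.

## 2 The error of a reduced tree

Let $T\ge2$, let $|\cdot|$ be a norm on $\mathbb R^d$, and put $\|y\|=\sum_{t=1}^T|y_t|$ for $y\in\mathbb R^{Td}$. A *scenario tree* $Q$ is a probability distribution on $\mathbb R^{Td}$ with finite support. All trees have the same deterministic first component. The points of the support are the scenarios, and $|Q|$ is their number. The node of a scenario $u$ at stage $t$ is $u^t=(u_1,\dots,u_t)$, and $Q(u^t)$ is the total probability of the scenarios through this node.

The given tree is $P$. Its support $\Xi$ has $N$ elements and diameter $D>0$. A *subtree* is any distribution on $\Xi$, so it arises by deleting scenarios and reweighting the others.

A *program* consists of a nonempty set $X$ of decision paths $x=(x_1,\dots,x_T)$, of any dimension, and an objective $f:\mathbb R^{Td}\times X\to\mathbb R$. We require that $f(y,\cdot)$ is bounded below and that

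$$|f(y,x)-f(y',x)|\le\|y-y'\|\qquad(y,y'\in\mathbb R^{Td},\ x\in X).$$

Convexity is not assumed, and integer decisions are allowed. A map $a$ on the scenarios is *nonanticipative* if $a_t(u)$ depends only on $u^t$. The optimal value is

$$v(P)=\inf\Big\{\sum_uP(u)f(u,a(u)):\ a:\Xi\to X\text{ nonanticipative}\Big\}.\tag{1}$$

We write $v_K(P)$ for the same infimum over policies $a$ that take at most $K$ distinct values. This is the best value attainable on a coarsening of the filtration with $K$ atoms, chosen for the program at hand. We define

$$\Delta(P,Q):=\sup_{(X,f)}|v(P)-v(Q)|,$$

$$\kappa(\varepsilon):=\min\{|Q|:\Delta(P,Q)\le\varepsilon\},\qquad \alpha(\varepsilon):=\min\{K:\ v_K(P)\le v(P)+\varepsilon\text{ for all programs}\}.$$

The minimum in $\kappa$ is over all trees, not only subtrees. Fixing $x_1$ in a program gives another program. Hence every $\beta$-optimal first-stage decision for $Q$ is $(\beta+2\Delta(P,Q))$-optimal for $P$.

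A *kernel* between two finite sets of scenarios is a stochastic matrix $G(u,w)$ such that, for every $t$, the probability that the output passes through a node $w^t$ depends on $u$ only through $u^t$. We denote this probability by $G(u^t,w^t)$. Products and convex combinations of kernels are kernels. The kernels with entries in $\{0,1\}$ are the nonanticipative maps.

Every kernel is a mixture of such maps. Indeed, proceed forward in time and assign to each node $u^t$ a child $w^t$ of the image $w^{t-1}$ of its parent, with probability $G(u^t,w^t)/G(u^{t-1},w^{t-1})$.

The cost of a kernel and the causal transport cost are

$$c(P,G):=\sum_{u,w}P(u)G(u,w)\|u-w\|,\qquad C(P,Q):=\min\{c(P,G):PG=Q\}.$$

We have

$$c(P,GG')\le c(P,G)+c(PG,G'),\tag{2}$$

so $C$ satisfies the triangle inequality. It is not symmetric.

**Proposition 1** *For any two trees, $\Delta(P,Q)=\max\{C(P,Q),C(Q,P)\}$. Moreover, for every program,*

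$$v(P)\le v_{|Q|}(P)\le v(Q)+C(P,Q).\tag{3}$$

*Proof* Write an optimal kernel from $P$ to $Q$ as the mean of a random nonanticipative map $\varphi$. If $a$ is a policy for $Q$, then $a\circ\varphi$ is a policy for $P$ with at most $|Q|$ values. By the Lipschitz condition, its mean cost exceeds the cost of $a$ by at most $C(P,Q)$. This proves (3).

For the reverse bound consider the test programs

$$X=\operatorname{supp}Q,\qquad f(y,x)=\|y-x\|+\psi(x),\tag{4}$$

where $\psi:X\to\mathbb R$ is arbitrary. The identity policy gives $v(Q)\le Q\psi$. Since kernels are mixtures of maps, $v(P)=\min_G\{c(P,G)+PG\psi\}$. By linear programming duality,

$$C(P,Q)=\max_\psi\min_G\{c(P,G)+(PG-Q)\psi\}\le\sup_{(X,f)}\big(v(P)-v(Q)\big).$$

Exchanging $P$ and $Q$ completes the proof. □

Thus $\Delta$ is the symmetrized causal Wasserstein distance of Backhoff-Veraguas et al. (2020), and two linear programs compute it. The proof also shows how a policy for the reduced tree is implemented on the original one.

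For a polyhedral norm, the supremum in $\Delta$ is already attained by linear models of the kind studied by Heitsch and Römisch (2009). To see this, relax (4) by weights $x_t(w^t)\ge0$ that equal 1 at the root and split additively among children. This leaves the optimal values unchanged. For a weight $x\in[0,1]$ and the dual norm $|\cdot|_*$,

$$x\,|\xi_t-w_t|=\min\{z+\langle\xi_t-w_t,y\rangle:\ z\ge|\xi_t-w_t|,\ |y|_*\le1-x\}.$$

The result is a linear model with fixed matrices whose costs and right-hand sides are affine in $\xi_t$. Conversely, a model with random constraints belongs to our class if these constraints can be moved into a Lipschitz objective, as they are here. Other random constraints are not covered.

We shall need to correct small errors in total variation, $d_{TV}(R,R')=\frac12\sum_w|R(w)-R'(w)|$, at a price that does not depend on $T$. The function $\omega(s):=s\ln(e/s)$ is concave and increasing on $[0,1]$.

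**Lemma 1** *If $R,R'$ are distributions on $\Xi$ with $d_{TV}(R,R')\le\delta\le1$, then $C(R,R')\le D\,\omega(\delta)$.*

*Proof* For nodes of $R$ put $\ell(u^t)=\min_{s\le t}R'(u^s)/R(u^s)\le1$ and $\mu(u^t)=\ell(u^t)R(u^t)$. Put $\mu=0$ at all other nodes. Then $\mu\le R'$.

Define a kernel as follows. As long as it has been copying its input, it copies stage $t$ with probability $\ell(u^t)/\ell(u^{t-1})$. From the first failure on, it moves from its current output node to a child $z$ with probability proportional to $R'(z)-\mu(z)$.

Suppose that the output reaches a node $w$ with probability $R'(w)$. Each child $z$ receives the mass $\mu(z)$ by copying. The remaining mass at $w$ is $\sum_z(R'(z)-\mu(z))$, so $z$ receives $R'(z)$ in total. By induction the output has law $R'$.

Copying fails with probability $\int_0^1R(A_a)\,da$, where $A_a=\{u:\ell(u)<1-a\}$. Partition $A_a$ according to the first node $w$ with $R'(w)<(1-a)R(w)$. This gives $aR(A_a)\le R(A_a)-R'(A_a)\le\delta$. Hence the failure probability is at most $\int_0^1\min\{1,\delta/a\}\,da=\omega(\delta)$. □

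## 3 Bounding the minimal number of scenarios

From now on $\varepsilon>0$ and $\tau\in(0,D]$ are tolerances, and

$$\sigma:=4\,\frac D\tau\,\ln\frac{eD}{\tau},\qquad\delta:=\frac1\sigma.$$

Since $\ln(e^2\sigma)\le4\ln(eD/\tau)$, we have

$$D\delta+D\omega(\delta)\le\tau.\tag{5}$$

**Theorem 1** *Let $P$ be any finite scenario tree and $K=\alpha(\varepsilon)$.*

(i) *We have $\alpha(2\varepsilon)\le\kappa(\varepsilon)$.*

(ii) *There is a subtree $Q$ with $|Q|\le13K^2\sigma^2$ and $\Delta(P,Q)\le\varepsilon+\tau$.*

(iii) *For every $\gamma\in(0,1]$ and every integer $L\ge2/\gamma$ there is a subtree $Q$ with*

$$|Q|\le2L^2K^{1+\gamma}\qquad\text{and}\qquad\Delta(P,Q)\le(L+1)\varepsilon+D\,\omega\big(2/(\gamma L)\big).$$

Part (iii) lowers the exponent of $K$ to $1+\gamma$. For fixed $\gamma$ and $L$ of order $\sqrt{D/\varepsilon}$, its error is of order $\sqrt{\varepsilon D}\ln(D/\varepsilon)$ as $\varepsilon/D\to0$. None of the bounds involves $T$, $N$ or $d$.

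### 3.1 A linear program

Let $\lambda(\varepsilon)$ be the optimal value of

$$\min\Big\{\sum_{w\in\Xi}y(w):\ M\text{ is a kernel on }\Xi,\ PM=P,\ c(P,M)\le\varepsilon,\ M(u,w)\le y(w)\ \ \forall u,w\Big\}.\tag{6}$$

This is a linear program in $(M,y)$ of polynomial size. The identity kernel is feasible, so $1\le\lambda(\varepsilon)\le N$.

**Lemma 2** *There is a random nonanticipative map $\varphi:\Xi\to\Xi$ with at most $\alpha(\varepsilon)$ values whose mean $M$ satisfies $PM=P$ and $c(P,M)\le\varepsilon$. With $y(w)=\Pr(w\in\varphi(\Xi))$, the pair $(M,y)$ is feasible for (6), and $\lambda(\varepsilon)\le\sum_wy(w)\le\alpha(\varepsilon)$.*

*Proof* Let $\Phi$ be the finite set of nonanticipative maps on $\Xi$ with at most $\alpha(\varepsilon)$ values. Apply the definition of $\alpha(\varepsilon)$ to the programs (4) with $Q=P$. Since $v(P)\le P\psi$, we obtain

$$\min_{\varphi\in\Phi}\{c(P,\varphi)+(P\varphi-P)\psi\}\le\varepsilon\qquad\text{for all }\psi.$$

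By the minimax theorem, some $M$ in the convex hull of $\Phi$ satisfies $c(P,M)+(PM-P)\psi\le\varepsilon$ for all $\psi$. This forces $PM=P$ and $c(P,M)\le\varepsilon$. Finally, $M(u,w)=\Pr(\varphi(u)=w)\le y(w)$, and $\sum_wy(w)$ is the mean number of values of $\varphi$. □

### 3.2 Averaging random maps

Fix $K\ge1$, a kernel $M$ on $\Xi$ and a distribution $\rho$ on $\Xi$ such that

$$PM=P,\qquad c(P,M)\le\varepsilon,\qquad M(u,w)\le K\rho(w)\quad(u,w\in\Xi).\tag{7}$$

For kernels $F$ and $G$ on $\Xi$, we call $G$ a *substitute* for $F$ if

$$c(P,G)\le c(P,F)+D\delta,\qquad c(PG,M)\le c(PF,M)+D\delta,\qquad d_{TV}(PGM,PFM)\le\delta.\tag{8}$$

The last condition does not ask that $PG$ be close to $PF$, which would prevent $PG$ from having small support. It asks this only after both have been smoothed by $M$.

**Lemma 3** *Let $\varphi$ be a random nonanticipative map whose mean $\bar F$ satisfies $d_{TV}(\bar F(u,\cdot),F(u,\cdot))\le\delta/2$ for all $u$. Let $G$ be the average of $n=\lceil12K\sigma^2\rceil$ independent copies of $\varphi$. Then $G$ is a substitute for $F$ with probability at least $3/4$.*

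*Proof* The kernel $\bar F$ satisfies (8) with $\delta/2$ in place of $\delta$. It remains to compare $G$ with $\bar F$.

Both $c(P,G)$ and $c(PG,M)$ are averages of $n$ independent variables with values in $[0,D]$. By Chebyshev's inequality, each exceeds its mean by more than $D\delta/2$ with probability at most $1/(n\delta^2)$.

The random distribution $r=P\varphi M$ is a mixture of rows of $M$. Hence $r\le K\rho$ and $\sum_wr(w)^2/\rho(w)\le K$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,d_{TV}(PGM,P\bar FM)^2\le\frac14\sum_w\frac{\operatorname{Var}r(w)}{n\rho(w)}\le\frac K{4n}.$$

So this distance exceeds $\delta/2$ with probability at most $K/(n\delta^2)$. The three probabilities sum to at most $3K/(n\delta^2)\le1/4$. □

**Lemma 4** *Let $G_0$ be the identity, and let $G_j$ be a substitute for $MG_{j-1}$ for $j=1,\dots,k$. Then $\Delta(P,PG_k)\le k(\varepsilon+\tau)$.*

*Proof* Put $Q_j=PG_j$. Since $PM=P$, we have $PMG_{j-1}=Q_{j-1}$. From (2) and (8),

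$$c(P,G_j)\le\varepsilon+c(P,G_{j-1})+D\delta,\qquad c(Q_j,M)\le c(Q_{j-1},M)+D\delta,\qquad d_{TV}(Q_jM,Q_{j-1}M)\le\delta.$$

The first inequality gives $C(P,Q_k)\le k(\varepsilon+D\delta)$. As $Q_0M=P$, the other two and Lemma 1 give

$$C(Q_k,P)\le c(Q_k,M)+\sum_{j=1}^kC(Q_jM,Q_{j-1}M)\le\varepsilon+kD\delta+kD\omega(\delta).$$

Now apply (5) and Proposition 1. □

### 3.3 Proof of Theorem 1

(i) If $\Delta(P,Q)\le\varepsilon$, then (3) yields $v_{|Q|}(P)\le v(Q)+\varepsilon\le v(P)+2\varepsilon$ for every program.

(ii) Take $\varphi$, $M$ and $y$ from Lemma 2, and let $\rho$ be proportional to $y$. Then (7) holds. By Lemma 3 with $F=M$, some average $G$ of $n\le13K\sigma^2$ realizations of $\varphi$ is a substitute for $M$. The subtree $PG$ has at most $nK$ scenarios, and Lemma 4 with $k=1$ bounds its error.

(iii) We smooth $L$ times and use a telescoping entropy argument familiar from random walks (Kaimanovich and Vershik 1983). Let $W_0\sim P$ be independent of $\varphi$. Put $W_1=\varphi(W_0)$, and draw $W_{j+1}$ from $M(W_j,\cdot)$ for $j\ge1$. Then $(W_j)$ is a stationary Markov chain with kernel $M$.

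Let $\mathsf I$ denote mutual information and put $a_j=\mathsf I(W_0;W_j)$. By (7), $a_1\le\ln K$. For $1\le j\le L$, data processing and the independence of $\varphi$ and $W_0$ give

$$\mathsf I(\varphi;W_{L+1})\le\mathsf I(\varphi;W_{j+1})\le\mathsf I(\varphi;W_{j+1}\mid W_0)=\mathsf I(W_1;W_{j+1}\mid W_0)=a_j-a_{j+1}.$$

Summing over $j$ shows that $\mathsf I(\varphi;W_{L+1})\le(\ln K)/L$. In other words, the random distribution $r=P\varphi M^L$, whose mean is $P$, satisfies

$$\mathbb E\sum_wP(w)\,\big(x_w\ln x_w-x_w+1\big)\le\frac{\ln K}L,\qquad x_w=\frac{r(w)}{P(w)}.$$

Write $r=r'+r''$, where $r''$ is the restriction of $r$ to $\{w:x_w>eK^\gamma\}$. The bracket is always nonnegative, and on this set it is at least $\gamma x_w\ln K$. Hence $r''$ has mean mass at most $1/(\gamma L)$. (If $K=1$, then $r=P$ and $r''=0$.)

Let $G$ be the average of $n=\lceil L^2K^\gamma\rceil$ independent copies of $\varphi$, and let $Q=PG$. Applying the variance estimate of Lemma 3 to $r'\le eK^\gamma P$, we get

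$$\mathbb E\,d_{TV}(QM^L,P)\le\frac12\sqrt{\frac{eK^\gamma}n}+\frac1{\gamma L}\le\frac2{\gamma L}.$$

Furthermore, $\mathbb E\,c(P,G)\le\varepsilon$ and $\mathbb E\,c(Q,M^L)=c(P,M^L)\le L\varepsilon$. Lemma 1 and Jensen's inequality now bound the mean of $C(P,Q)+C(Q,P)$ by $(L+1)\varepsilon+D\omega(2/(\gamma L))$. Some realization meets this bound, and $|Q|\le nK\le2L^2K^{1+\gamma}$. □

By Lemma 2 and part (i),

$$\lambda(2\varepsilon)\le\alpha(2\varepsilon)\le\kappa(\varepsilon).\tag{9}$$

Thus (6) also gives a computable lower bound on the size of any adequate tree.

## 4 Scenario tree reduction in polynomial time

The random map of Lemma 2 is not available to an algorithm. We therefore start from an optimal solution $(M,y)$ of (6). Throughout this section $K=\lambda(\varepsilon)$ and $\rho=y/K$, so (7) holds.

### 4.1 Rounding a kernel

Let $F$ be a kernel from $\Xi$ to a set $S\subseteq\Xi$, and let $\pi$ be a distribution on $S$ with

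$$F(u,w)\le2K\pi(w),\qquad\pi(w)\ge\frac1{2|S|}\qquad(u\in\Xi,\ w\in S).\tag{10}$$

We construct a random nonanticipative map with few values whose mean is close to $F$.

Give each node $z$ of $S$ other than the root an independent standard exponential variable $E_z$. If $w$ is the parent of $z$, put $\pi_z=\pi(z)/\pi(w)$ and call $A_z=E_z/\pi_z$ the *arrival time* of $z$. Siblings are ranked $1,2,\dots$ by increasing arrival time.

Define a nonanticipative map $\varphi^*$ forward in time. If $\varphi^*(u^{t-1})=w$, let $\varphi^*(u^t)$ be the child $z$ of $w$ that minimizes $E_z/m_z$, where

$$m_z=F(u^t,z)/F(u^{t-1},w).$$

Fix $u$ and $t$, and condition on the variables used at the earlier stages. Let $Z$ be the selected child, $\Theta=E_Z/m_Z$ and $r_z=m_z/\pi_z$. By the standard properties of exponential variables, $Z$ has law $m$, and $\Theta$ is standard exponential and independent of $Z$. Given $(Z,\Theta)$, the differences $E_z-\Theta m_z$, $z\ne Z$, are again standard exponential.

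It follows that $\varphi^*(u)$ has law $F(u,\cdot)$. By (10), the product of the ratios $r_Z$ along the selected path satisfies

$$\prod r_Z=\frac{F(u,\varphi^*(u))}{\pi(\varphi^*(u))}\le2K.\tag{11}$$

Since $A_Z=\Theta r_Z$, a sibling $z$ arrives before $Z$ exactly when $E_z-\Theta m_z<\Theta\pi_z(r_Z-r_z)$. Therefore

$$\mathbb E[\operatorname{rank}(Z)-1\mid Z,\Theta]\le\Theta a_Z,\qquad\text{where}\quad a_z:=\sum_{z'}\pi_{z'}(r_z-r_{z'})^+.\tag{12}$$

Because $\sum_z\pi_zr_z=1$, we have $r_z-1\le a_z\le r_z$.

The map $\varphi^*$ may take many values, so we truncate it. Suppose that each node $z$ has a weight $g(z)\in(0,1]$, with $g(z)=1$ for nodes of rank 1. Let $\Gamma(w)$ be the product of the weights along the path to $w$, and let $B\ge1$. The map $\varphi$ follows $\varphi^*$ as long as $\Gamma(\varphi^*(u^t))\ge1/B$. From the first violation on, it always moves to the child of rank 1.

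Then $\varphi$ is nonanticipative, and its values lie in $\{w:\Gamma(w)\ge1/B\}$. Moreover, $\varphi(u)=\varphi^*(u)$ unless $\Gamma(\varphi^*(u))<1/B$. Consequently, $\varphi$ satisfies the hypothesis of Lemma 3 whenever

$$\Pr\big(\Gamma(\varphi^*(u))<1/B\big)\le\delta/2\qquad(u\in\Xi).\tag{13}$$

We use two choices of weights.

**Lemma 5** (Rule A) *Let $g(z)=1/\operatorname{rank}(z)$ and $B=2^{T+1}K\sigma$. Then (13) holds, and $\varphi$ takes at most $B(1+\ln B)^{T-2}$ values.*

*Proof* By (12), at each stage

$$\mathbb E\,\frac{\operatorname{rank}(Z)}{r_Z}\le\sum_{z:\,m_z>0}m_z\frac{1+r_z}{r_z}\le2.$$

Multiplying over the $T-1$ stages and using (11) gives $\mathbb E\,\Gamma(\varphi^*(u))^{-1}\le2^TK$. Markov's inequality yields (13).

A scenario is determined by its $T-1$ ranks. The number of rank sequences with product at most $B$ is bounded by $B\big(\sum_{i\le B}1/i\big)^{T-2}$. □

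Rule A loses a factor at every stage. The second rule avoids this. Put

$$I=\ln(4K\sigma),\qquad H=\max\big\{I,\min\{T,\ln(2|S|)\}\big\},\qquad\eta=10^{-3}\sqrt{I/H},\qquad s=\frac\eta{\ln(1/\eta)}.$$

Since $1-x\le\ln(1/x)$, condition (10) implies

$$\sum_{t=2}^T(1-\pi_{w^t})\le H\qquad(w\in S).\tag{14}$$

**Lemma 6** (Rule B) *Let $g(z)=\eta(1+A_z)^{-3}$ for nodes of rank greater than 1, and let $B=e^{2I/s}$. Then (13) holds, and the mean number of values of $\varphi$ is at most $Be^{\eta H/2}$.*

Here $\ln B$ is of order $\sqrt{IH}$ up to a logarithm, which parallels the bound of Barak et al. (2013) for compressing interactive protocols.

*Proof* We first bound the number of values. The time $A_z$ is exponential with rate $\pi_z$, and the first arrival among the other siblings has rate $1-\pi_z$. Hence

$$\mathbb E\,g(z)\le\pi_z+\eta\int_0^\infty\pi_z(1-\pi_z)\frac{a}{(1+a)^3}\,da=\pi_z\Big(1+\frac\eta2(1-\pi_z)\Big).$$

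The weights along a fixed path are independent. So (14) gives $\mathbb E\sum_{w\in S}\Gamma(w)\le e^{\eta H/2}$. The number of values of $\varphi$ is at most $B\sum_w\Gamma(w)$, which proves the second assertion.

For (13), consider one stage of the selected path. Let $z_1$ maximize $\pi_z$ among the children of the current node, and put $\beta=1-\pi_{z_1}$. We claim that

$$\mathbb E\big[g(Z)^{-s}r_Z^{-1/2}\big]\le\exp\big((500\eta)^2\beta\big).\tag{15}$$

Note that $s\le\eta\le10^{-3}$ and $\eta^{-s}=e^\eta$. Also, $x^{6\eta}\le1+6\eta x$ for $x\ge1$. If $Z$ has rank greater than 1, it follows that

$$g(Z)^{-s}\le\big(e(1+\Theta r_Z)\big)^{3\eta}\le1+6\eta\sqrt{e(1+\Theta r_Z)}\le1+12\eta(1+\Theta)\max\{1,\sqrt{r_Z}\}.$$

By (12), this case has conditional probability at most $\min\{1,\Theta a_Z\}\le(1+\Theta)\min\{1,a_Z\}$. Since $\mathbb E(1+\Theta)^2=5$, we obtain

$$\mathbb E\big[g(Z)^{-s}r_Z^{-1/2}\big]\le\sum_z\sqrt{m_z\pi_z}+60\eta\sum_z\pi_z\max\{\sqrt{r_z},r_z\}\min\{1,a_z\}.$$

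We have $\max\{\sqrt{r_z},r_z\}\min\{1,a_z\}\le2a_z$. This is clear for $r_z\le2$, and for $r_z>2$ it follows from $a_z\ge r_z-1$.

Put $h^2=\sum_z(\sqrt{m_z}-\sqrt{\pi_z})^2$, so that $\sum_z\sqrt{m_z\pi_z}=1-h^2/2$. Then

$$\sum_z\pi_za_z=\frac12\sum_{z,z'}\pi_z\pi_{z'}|r_z-r_{z'}|\le\sum_z|m_z-\pi_z|\le2\sum_{z\ne z_1}|m_z-\pi_z|\le2\big(h^2+2h\sqrt\beta\big).$$

The last step uses $|m-\pi|\le(\sqrt m-\sqrt\pi)^2+2\sqrt\pi\,|\sqrt m-\sqrt\pi|$ and the Cauchy–Schwarz inequality. Altogether, the left side of (15) is at most

$$1-\frac{h^2}2+240\eta\big(h^2+2h\sqrt\beta\big)\le1-\frac{h^2}4+480\eta h\sqrt\beta\le1+(480\eta)^2\beta.$$

This proves (15).

By (15), the product of the factors $g(Z)^{-s}r_Z^{-1/2}\exp(-(500\eta)^2\beta)$ along the selected path has mean at most 1. By (14), the numbers $\beta$ along any path sum to at most $H$, and $(500\eta)^2H=I/4$. Together with (11) this gives

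$$\mathbb E\,\Gamma(\varphi^*(u))^{-s}\le\sqrt{2K}\,e^{I/4}\le e^I.$$

By Markov's inequality, the probability in (13) is at most $B^{-s}e^I=e^{-I}\le\delta/2$. □

### 4.2 The algorithm

Under Rule B the size bound depends on the size of the target set $S$, so the rounding can be repeated with profit. In each round the current reduction is preceded by $M$. This restores the bound (10) without changing the reduced tree, and it adds at most $\varepsilon$ to the cost.

**Algorithm** (*Nonanticipative redistribution*)

[Initialization]
Solve (6) to obtain $K$, $M$ and $\rho$. Let $G_0$ be the identity, $S_0=\Xi$, $n=\lceil12K\sigma^2\rceil$ and $j=1$. Put $k=1$ under Rule A and $k=\lceil4\ln\ln(T+1)\rceil$ under Rule B.

[Sampling]
Put $F=MG_{j-1}$ and $S=S_{j-1}$. Let $\pi$ be the average of $\rho G_{j-1}$ and the uniform distribution on $S$. Draw $n$ independent maps $\varphi$ as in Sect. 4.1. Let $G_j$ be their average and $S_j$ the union of their ranges.

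[Test]
Repeat the sampling step if $G_j$ is not a substitute for $F$. Under Rule B, also repeat it if $|S_j|>4nBe^{\eta H/2}$. Otherwise, if $j<k$, increase $j$ by one and return to the sampling step.

[Termination]
Return the subtree $Q=PG_k$.

For the running time we assume that the probabilities, the distances between scenarios and $\varepsilon$ are given as rational numbers. Outside the linear program, real arithmetic, elementary functions and draws of exponential variables count as single operations.

**Theorem 2** *Let $P$ be any finite scenario tree, $\varepsilon>0$ and $\tau\in(0,D]$, and let $K=\lambda(\varepsilon)\le\kappa(\varepsilon/2)$. The algorithm terminates in expected time polynomial in the input size and $D/\tau$. Its output always has the following properties.*

(a) *Under Rule A, $\Delta(P,Q)\le\varepsilon+\tau$ and*

$$|Q|\le26\cdot2^T K^2\sigma^3\big(1+\ln(2^{T+1}K\sigma)\big)^{T-2}.$$

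(b) *Under Rule B, $\Delta(P,Q)\le\lceil4\ln\ln(T+1)\rceil(\varepsilon+\tau)$ and $|Q|\le(4K\sigma)^{c_0}$, where $c_0$ is an absolute constant.*

*Proof* The kernel $F$ maps into $S_{j-1}$. By (7),

$$F(u,w)=\sum_zM(u,z)G_{j-1}(z,w)\le K\,(\rho G_{j-1})(w)\le2K\pi(w).$$

Hence (10) holds in every round. By Lemmas 3, 5 and 6 and Markov's inequality, each test is passed with probability at least $1/2$. Since $K\le N$, every sampling step and every test takes polynomial time.

The error bounds follow from Lemma 4. The size bound in (a) follows from Lemma 5 and $n\le13K\sigma^2$.

For (b), let $x_j\ge1$ be the value of $H/I$ in round $j$. We have $I\ge\ln16$, $n\le e^{2I}$ and $x_1\le T$. Once the test has been passed,

$$\frac{\ln(2|S_j|)}I\le3+2000\sqrt{x_j}\,\ln\big(1000\sqrt{x_j}\big)+\frac{\sqrt{x_j}}{2000}\le c\,x_j^{3/4},\qquad c=2\cdot10^4.$$

In particular $x_{j+1}\le c\,x_j^{3/4}$. By induction, $c\,x_j^{3/4}\le c^4\,T^{(3/4)^j}$ for all $j$. The choice of $k$ gives $(3/4)^k\ln T\le e^{-k/4}\ln T\le1$. Therefore $\ln|Q|\le\ln|S_k|\le e\,c^4I$. □

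Running the algorithm with the tolerances $2\varepsilon$ and $\tau=\varepsilon$, and using (9), gives the bounds stated in the introduction. We have made no attempt to optimize $c_0$, and part (b) should be read as a statement about complexity.

## 5 Comparison with the nested and filtration distances

The nested distance of order 1 is the least mean distance $\|\cdot\|$ between the scenarios of two trees under couplings that are causal in both directions. It is therefore at least $\Delta$. For three-stage processes $\xi$ and $\tilde\xi$ on a common probability space, the filtration distance $D_{\mathrm f,\infty}$ of Heitsch and Römisch (2009) is

$$\sup_{\|x\|_\infty\le1}\big\|\mathbb E[x\mid\mathcal F_2(\xi)]-\mathbb E[x\mid\mathcal F_2(\tilde\xi)]\big\|_{r'},$$

where $r'\ge1$. Their variant $D^*_{\mathrm f,\infty}$ is at least as large.

**Theorem 3** *For every integer $L\ge2$ and every even $b\ge2$ there is a three-stage tree $P$, in dimension $d=b^L$ and with $1\le D\le2$, such that*

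$$\kappa(2/L)\le Lb^L.$$

*Every tree with at most $\frac12e^{b/16}$ scenarios has nested distance at least $1/16$ from $P$. Its filtration distance from $P$ is at least $1/4$, for any joint realization of the two trees.*

*Proof* We use the maximum norm. Let $\theta$ be uniform on $\{1,\dots,b\}^L$, and let the third-stage value be the unit vector indexed by $\theta$. Let $J$ be independent of $\theta$ and uniform on $\{1,\dots,L\}$. Given $\theta$ and $J$, let $V$ be uniform among the subsets of $\{1,\dots,b\}$ of size $b/2$ that contain $\theta_J$.

The second stage of $P$ reveals $(J,\theta_1,\dots,\theta_{J-1},V)$. The second stage of a comparison tree $Q$ reveals $(J,\theta_1,\dots,\theta_J)$. In both trees the signals are encoded as distinct points of one fixed segment of length $1/L$. Then $|Q|=Lb^L$.

The signal of $P$ can be generated from that of $Q$ by drawing $V$. Hence $C(Q,P)\le1/L$.

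In the other direction, if $J\ge2$, output the signal $(J-1,\theta_1,\dots,\theta_{J-1})$ and then copy the third stage. If $J=1$, draw an independent uniform $\theta'$, output the signal $(L,\theta')$ and then the unit vector of $\theta'$. The output has law $Q$, so $C(P,Q)\le2/L$. By Proposition 1, $\kappa(2/L)\le Lb^L$.

Now let $R$ be a tree with $n\le\frac12e^{b/16}$ second-stage nodes, and let $\nu_1,\dots,\nu_n$ be its conditional third-stage laws. Let $\mu_U$ be the conditional third-stage law at the random second-stage node $U$ of $P$. Under a coupling that is causal in both directions, conditioning on both second-stage nodes leaves these laws unchanged. So the nested distance is at least $\mathbb E\min_i\mathcal W(\mu_U,\nu_i)$, where $\mathcal W$ is the Kantorovich distance. Between laws on the unit vectors, $\mathcal W$ equals $d_{TV}$.

Consider two nodes of $P$ with the same $J$ whose laws are both at distance less than $1/8$ from $\nu_i$. These laws have total variation distance less than $1/4$, so the two sets satisfy $|V\cap V'|>3b/8$. Given $J$, the set $V$ is uniform among all subsets of size $b/2$. The inequality of Hoeffding (1963) for sampling without replacement gives, for any fixed $V'$ of size $b/2$,

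$$\Pr\big(|V\cap V'|>3b/8\ \big|\ J\big)\le e^{-b/16}.\tag{16}$$

Hence $\min_i\mathcal W(\mu_U,\nu_i)\ge1/8$ with probability at least $1-ne^{-b/16}\ge1/2$. The nested distance is thus at least $1/16$.

By (16), every second-stage node of $P$ has probability at most $e^{-b/16}$. Let $x$ assign independent random signs to these nodes, and let $\mathcal G$ be the $\sigma$-field generated by the second stage of $R$. The mean of $\|\mathbb E[x\mid\mathcal G]\|_2^2$ over the signs is

$$\sum_A\sum_u\frac{\Pr(A\cap\{U=u\})^2}{\Pr(A)}\le ne^{-b/16}\le\frac12,$$

where $A$ runs over the atoms of $\mathcal G$. So $\|x-\mathbb E[x\mid\mathcal G]\|_2^2\ge1/2$ for some choice of signs. The difference is bounded by 2 in absolute value, so its $L_1$-norm, and hence its $L_{r'}$-norm, is at least $1/4$. □

Fix $L$, let $b\to\infty$ and put $K=Lb^L$. With $\varepsilon=4/L$ and $\tau=1/L$, Rule A returns a subtree with error at most $5/L$ and $O(K^2\ln K)$ scenarios. A method that certifies an error below $1/16$ through either distance must keep more than $\frac12\exp\big((K/L)^{1/L}/16\big)$ scenarios.

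The proof shows the reason for the gap. The two directions of the comparison use different couplings, whereas both distances insist on a single one.

## 6 Conclusions

For programs with deterministic constraints and Lipschitz objectives, three quantities agree up to polynomials in these quantities and in $D/\varepsilon$. They are the size of the smallest adequate tree, the number of decision paths needed by near-optimal policies, and the value of the linear program (6). The tolerances involved differ by constant factors, and by a factor $O(\log\log T)$ for the linear program when the horizon is unbounded.

Heitsch and Römisch (2009) concluded that two-stage scenario deletion is unsuitable for multistage models. Our results show that deletion itself is not the obstacle. It suffices, within the stated bounds, when the probability of the deleted scenarios is redistributed nonanticipatively and the original tree can be rebuilt nonanticipatively from the result.

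The results are theoretical, and we have not tested the algorithm numerically. We do not know whether the exponent 2 is necessary when the error may grow only by a constant factor. It is also open whether the dependence on $D/\varepsilon$ and the factor $\log\log T$ can be removed.

## References

Backhoff-Veraguas J, Bartl D, Beiglböck M, Eder M (2020) All adapted topologies are equal. Probab Theory Relat Fields 178:1125–1172

Barak B, Braverman M, Chen X, Rao A (2013) How to compress interactive communication. SIAM J Comput 42:1327–1363

Blackwell D (1953) Equivalent comparisons of experiments. Ann Math Stat 24:265–272

Bruneel R, Schuurmans M, Patrinos P (2026) Regret-based scenario-tree construction for multistage stochastic programs with deterministic constraints. arXiv:2610.32700

Dupačová J, Gröwe-Kuska N, Römisch W (2003) Scenario reduction in stochastic programming: an approach using probability metrics. Math Program 95:493–511

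Greenshtein E (1996) Comparison of sequential experiments. Ann Stat 24:436–448

Heitsch H, Römisch W (2009) Scenario tree reduction for multistage stochastic programs. Comput Manag Sci 6:117–133

Heitsch H, Römisch W, Strugarek C (2006) Stability of multistage stochastic programs. SIAM J Optim 17:511–525

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Am Stat Assoc 58:13–30

Hou D, Toh K-C (2026) A certified lazy dynamic programming method for discrete adapted optimal transport and barycenters on scenario trees. arXiv:2612.07654

Kaimanovich VA, Vershik AM (1983) Random walks on discrete groups: boundary and entropy. Ann Probab 11:457–490

Kovacevic RM, Pichler A (2015) Tree approximation for discrete time stochastic processes: a process distance approach. Ann Oper Res 235:395–421

Lassalle R (2018) Causal transport plans and their Monge–Kantorovich problems. Stoch Anal Appl 36:452–484

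Le Cam L (1964) Sufficiency and approximate sufficiency. Ann Math Stat 35:1419–1455

Li CT, Anantharam V (2021) A unified framework for one-shot achievability via the Poisson matching lemma. IEEE Trans Inf Theory 67:2624–2651

Li CT, El Gamal A (2018) Strong functional representation lemma and applications to coding theorems. IEEE Trans Inf Theory 64:6967–6978

Lin J-H, Vitter JS (1992) Approximation algorithms for geometric median problems. Inf Process Lett 44:245–249

Mimouni D, Malisani P, Zhu J, de Oliveira W (2024) Scenario tree reduction via Wasserstein barycenters. arXiv:2411.14477

Pflug GCh (2009) Version-independence and nested distributions in multistage stochastic optimization. SIAM J Optim 20:1406–1420

Pflug GCh, Pichler A (2012) A distance for multistage stochastic optimization models. SIAM J Optim 22:1–23

Pflug GCh, Pichler A (2026) Approximation of multistage stochastic processes. arXiv:2611.35763

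Rujeerapaiboon N, Schindler K, Kuhn D, Wiesemann W (2022) Scenario reduction revisited: fundamental limits and guarantees. Math Program 191:207–242

Wyner AD (1975) The common information of two dependent random variables. IEEE Trans Inf Theory 21:163–179
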